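# Tight Bounds on the Cost of Well-Posed Local Feedback in Linearized Optimal Power Flow with Independent Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Huang, and Zhao train local feedback policies whose equilibria approximate optimal power flow (OPF) solutions under convex surrogates of voltage chance constraints. We determine how small the excess cost of such equilibria can be. Our example is a linearized uniform line feeder with $N$ nodes, quadratic costs, a binding lower voltage limit, and bounded i.i.d. loads of variance $\sigma^2$. We allow every well-posed policy: it is continuous in the local voltage, and its equilibrium is unique, also when one device is frozen. The least expected excess cost at loop gain at most $\Gamma$ is
$$\Theta\big(\sqrt N(1+\Gamma)^{-3/2}+\ln N\big),$$
uniformly in $\Gamma$. The small-gain condition of Liang et al. therefore costs $\Theta(\sqrt N)$, the same order as a constant dispatch. With unrestricted gain, the excess lies between $(\frac4{27}-o(1))\sigma^2\ln N$ and $\frac8{45}\sigma^2\ln N+O(1)$, and an explicit linear policy attains the upper bound. We also prove a floor on the tracking error. For radial feeders with $\ell$ leaves, we obtain a worst-case tight bound of order $\ell\ln(eN/\ell)$, given positive and comparable nominal net loads, small load variance, and ample capacity.

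## I. Introduction

Optimal power flow (OPF) finds the cheapest dispatch that keeps a network within its limits. Its solution depends on all the loads, whereas a device without communication observes only its own load and voltage. It is therefore important to know how much of the cost of local control is due to imperfect design, and how much no design can remove.

Reference [1] proposed a projected gradient algorithm with a learnable local feedback term. It proved that the equilibrium is unique under a small-gain condition, and trained the equilibrium to minimize expected cost under convex surrogates of chance constraints. Its tracking bound contains an approximation error $\epsilon$, which deeper neural networks are expected to reduce. Related designs learn Volt/Var curves [2] or tune incremental controllers under chance constraints [3]. These works do not determine the best achievable cost.

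Several limitations of local control are known. Reference [4] showed that a large class of local Volt/Var rules can have infeasible equilibria. Reference [5] gave rate-distortion bounds for policies with exogenous inputs, which excludes voltage feedback. Reference [6] bounded the suboptimality of decentralized controllers by solving a conic program for each instance, and [7] bounded from above the suboptimality of one decentralized algorithm. Reference [8] computed flexibility margins for prescribed voltage gains and communication patterns. Reference [9] established scaling limits for spatially invariant linear feedback in consensus and vehicle formations. We are not aware of matching bounds on the expected OPF cost that cover nonlinear, node-dependent voltage feedback. The difficulty is that the policies themselves determine what the voltages reveal.

*Contributions:* We study the training problem of [1] with its linearized model and quadratic cost. The first three results concern a uniform line feeder with bounded i.i.d. loads.

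- We bound from below the excess cost of every well-posed policy in terms of its loop gain. A logarithmic term remains without any separability, monotonicity, or Lipschitz condition (Theorem 1).
- We show that, asymptotically, no well-posed policy reduces the root-mean-square tracking error of a constant dispatch by more than a factor of six (Theorem 2).
- We construct linear policies that match the order of the cost bound at every loop gain. At unrestricted gain, they are asymptotically within a factor $6/5$ of the best well-posed policy (Theorem 3).
- We extend the construction to radial feeders with arbitrary resistances, under conditions on loading, variance, and capacity (Theorem 4).

Some of the ideas have precedents. Location-dependent droop was used to share curtailment equally in [10], and nonuniform gains improve the scaling of vehicle formations [11]. A logarithmic gap between online and offline allocation appears in [12], where information is limited by time rather than by location. Our proofs use the subsolution method [13], an approximate form of Harris's correlation inequality [14], and Jacobi's ground-state substitution (see [15]).

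*Outline:* Section II states the problem. Section III presents the lower bounds, and Section IV the matching policy. Section V treats general radial feeders. Section VI concludes.

## II. Model and Problem Formulation

Consider a tree with substation $0$ and nodes $1,\dots,N$. Node $k$ has parent $k^-$, and $r_k>0$ is twice the resistance of the line between them. Let $\mathbb P_i$ be the set of non-root nodes on the path from $0$ to $i$. Let $i\wedge j$ be the last common node of the paths to $i$ and $j$.

Node $i$ has a random load $d_i$ and a controllable injection $x_i$ in a compact interval $\mathcal Y_i$. The linearized squared voltages are
$$v=v_0\mathbf 1-R(d-x),\qquad R_{ij}=\sum_{k\in\mathbb P_{i\wedge j}}r_k. \tag{1}$$
The inverse $Q=R^{-1}$ is the reduced Laplacian, so $z^\top Qz=\sum_k(z_k-z_{k^-})^2/r_k$ with $z_0=0$. It is positive definite and has nonpositive off-diagonal entries.

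This is the model of [1] with one control channel. Joint active and reactive control leads to the same scalar model when the $X/R$ ratio is uniform and the loads have fixed power factors. In that case, only the component of $(p_i,q_i)$ along the impedance direction affects the voltages, and the other component only adds cost.

The voltage limits satisfy $\overline v-v_0\ge v_0-\underline v>0$, as they do in the experiments of [1]. The centralized solution is
$$x^*(d)=\arg\min\big\{\|x\|^2:\ \underline v\le v_i\le\overline v,\ x_i\in\mathcal Y_i\ \text{for all }i\big\}, \tag{2}$$
where $\|\cdot\|$ is the Euclidean norm.

Writing the learnable term of [1] as $u_i=-2g_i$, its algorithm becomes
$$x_i^{t}=\big[x_i^{t-1}-2\alpha\big(x_i^{t-1}-g_i(\hat v_i^t,d_i^t)\big)\big]_{\mathcal Y_i}. \tag{3}$$
Here $\hat v^t$ is given by (1) at $(x^{t-1},d^t)$, and the brackets denote projection. For a fixed load, the equilibria solve (1) together with
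$$x_i=[g_i(v_i,d_i)]_{\mathcal Y_i}\quad\text{for all }i. \tag{4}$$

**Definition 1.** A policy $g$ is *well posed* if each $g_i$ is continuous in $v_i$ and Borel in $d_i$, and the following holds for every $d$ in the support of the load distribution. The equilibrium is unique, and it remains unique when any one interval $\mathcal Y_j$ is replaced by any one of its points.

The *loop gain* of $g$ is the spectral radius of $R\operatorname{diag}(L_i)$, where $L_i$ is the Lipschitz constant of $g_i$ in $v_i$, uniformly in $d_i$. It is infinite if some $L_i$ is infinite.

For our cost, condition C3 of [1] implies $\max_iL_i\|R\|<1$. Hence every policy allowed in [1] is well posed, by contraction, and has loop gain below one. Continuous policies that are nonincreasing in voltage are well posed at any gain, because two equilibria satisfy $(x-x')^\top R(x-x')=(x-x')^\top(v-v')\le0$.

From now on, $(x,v)$ denotes the equilibrium. It is a Borel function of $d$, since its graph is Borel. Following [1], [16], we require for every $i$ and each $Z\in\{\underline v-v_i,\ v_i-\overline v\}$ that
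$$\mathbb E[\lambda+Z]_+\le\beta\lambda\quad\text{for some }\lambda\in\mathbb R, \tag{5}$$
where $\beta\in(0,1)$ is fixed. The *excess cost* of a policy is $\mathbb E\|x\|^2-\mathbb E\|x^*\|^2$. Let $\operatorname{Gap}(\Gamma)$ be its infimum over the well-posed policies that satisfy (5) and have loop gain at most $\Gamma\in[0,\infty]$.

Our main example is the following.

**Assumption 1.** The feeder is the path $0,1,\dots,N$ with $r_k=1$, so $R_{ij}=\min(i,j)$. The loads are $d_i=1+\xi_i$, where the $\xi_i$ are i.i.d. with mean zero, variance $\sigma^2>0$, and $|\xi_i|\le b<1$. Each $\mathcal Y_i$ contains $[0,2]$. For a fixed $\theta\in(0,1-b)$,
$$v_0-\underline v=\sum_{i=1}^N i\,(1-\theta i/N).$$

Taking $r_k=1$ only fixes the voltage unit. The last equation says that the mean uncontrolled voltage drop exceeds the permitted drop by a factor tending to $1/(1-2\theta/3)$. Put $\nu_i=i/N$. The optimal dispatch at the mean load is then $\bar x=\theta\nu$, with cost about $\theta^2N/3$.

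The constants $c,C,N_0>0$ depend only on $\theta$, $\beta$, $b$, and the law of $\xi_1$, and may change between occurrences. All $o(1)$ terms refer to $N\to\infty$ and are uniform over policies and capacities.

## III. Limits of Local Feedback

Our bounds rest on one consequence of well-posedness, which holds even for nonmonotone policies. Let $y=d-x$ denote the net load.

**Lemma 1.** *Let $g$ be well posed, and let $d,d'$ be loads in the support that differ only at node $j$. If their equilibria satisfy $y_j'\ge y_j$, then $v'\le v$ at every node.*

*Proof:* See Appendix A.

The centralized solution does not have this property. It answers an extra load at the far end by raising generation along the whole feeder, which raises the upstream voltages.

**Theorem 1.** *Let Assumption 1 hold. For all $N\ge N_0$ and $\Gamma\in[0,\infty]$,*
$$\operatorname{Gap}(\Gamma)\ge c\Big(\frac{\sqrt N}{(1+\Gamma)^{3/2}}+\ln N\Big).$$
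*Moreover, $\operatorname{Gap}(\infty)\ge(\frac4{27}-o(1))\sigma^2\ln N$.*

*Proof:* See Appendix B.

We now interpret the two terms. With limited gain, the voltage at the far end fluctuates, and the first term pays for a safety margin. With high gain, that voltage can be held steady. Lemma 1 then forces a disturbance at distance $s$ from the end to be absorbed largely by $O(s)$ devices, at a cost of order $\sigma^2/s$. Summing over $N^{2/3}\lesssim s\lesssim N$ gives the logarithm.

Theorem 1 also applies when the voltage limits must hold surely, or when $\lambda$ is fixed in advance, since both requirements imply (5). The next bound does not use (5).

**Theorem 2.** *Let Assumption 1 hold. Every well-posed policy satisfies*
$$\mathbb E\|x-x^*\|^2\ge\sigma^2/36-o(1),$$
*while the constant dispatch $\bar x$ has $\mathbb E\|\bar x-x^*\|^2=\sigma^2+o(1)$.*

*Proof:* See Appendix C.

The tracking analysis of [1] bounds the distance between the equilibrium and the optimizer by a term $L_h\epsilon$. By Theorem 2, any such bound that holds for all loads in our example is at least $\sigma/6-o(1)$. Neither a larger neural network nor a weaker sufficient condition for well-posedness can remove this floor.

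## IV. A Matching Linear Policy

### A. Design of the Gains

Let $x^\circ$ be a setpoint, and let $v^\circ$ be the voltage (1) at $(x^\circ,\mathbb Ed)$. We use the policy
$$g_i(v_i)=x_i^\circ+k_i(v_i^\circ-v_i),\qquad k_i\ge0. \tag{6}$$
It is well posed and has the form of the parametrization in [1], but its gains need not satisfy C3. Put $K=\operatorname{diag}(k_i)$, $G=(Q+K)^{-1}$, and $\xi=d-\mathbb Ed$. The equilibrium is
$$v^\circ-v=G\xi,\qquad x=x^\circ+KG\xi, \tag{7}$$
whenever this $x$ respects the capacities. The following choice of gains makes $G$ explicit on every tree.

**Lemma 2.** *Let $\omega$ and $\psi=\psi_0\mathbf 1-R\omega$ be positive vectors, and set $k_i=\omega_i/\psi_i$. Let $\Omega_l$ be the sum of $\omega$ over the subtree rooted at $l$. Then*
$$G_{ij}=\psi_i\psi_j\tilde R_{i\wedge j},\qquad \tilde R_l=\sum_{k\in\mathbb P_l}\frac{r_k}{\psi_k\psi_{k^-}}.$$
*In particular, $G_{ij}=0$ if $i\wedge j=0$, and $0\le G_{ij}\le\psi_i/\Omega_{i\wedge j}$ otherwise.*

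*Proof:* See Appendix D.

With these gains, the devices downstream of a disturbance respond in proportion to $\omega$. On the uniform line, $\omega=\mathbf 1$ gives gains that decay as the inverse square of the distance from the far end.

**Theorem 3.** *Let Assumption 1 hold, let $N\ge N_0$, and let $n\in[N^{2/3},N]$ be an integer. For a suitable constant $C_1$, consider (6) with*
$$k_i=\frac1{n^2+(N-i)(N-i+1)/2},\qquad x^\circ=\Big(\theta+\frac{C_1n^{3/2}}{N\|\nu\|^2}\Big)\nu.$$
*This policy satisfies (5), has loop gain at most $3N/n$, and has excess cost at most*
$$\tfrac8{15}\sigma^2\ln(N/n)+Cn^{3/2}/N.$$
*Moreover, for all $\Gamma\in[0,\infty]$,*
$$\operatorname{Gap}(\Gamma)\le C\Big(\frac{\sqrt N}{(1+\Gamma)^{3/2}}+\ln N\Big),\qquad \operatorname{Gap}(\infty)\le\tfrac8{45}\sigma^2\ln N+C.$$

*Proof:* See Appendix E.

Theorems 1 and 3 determine the order of the gap. Relative to the optimal cost, it is $\Theta(N^{-1/2})$ in the class of [1], an order that a constant dispatch with a safety margin already attains. It falls to $\Theta(N^{-1}\ln N)$ once the loop gain reaches order $N^{1/3}/(\ln N)^{2/3}$, and no well-posed policy achieves a smaller order.

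### B. Convergence and Step Size

Consider a policy $g_i=\phi_i(d_i)-k_iv_i$ with $k_i>0$ and loop gain $\Gamma$. For a fixed load, the linear part of (3) is $I-2\alpha(I+KR)$. This matrix is self-adjoint for the norm $\|K^{-1/2}\cdot\|$, and its eigenvalues lie in $[1-2\alpha(1+\Gamma),\,1-2\alpha]$. Projection onto a box is nonexpansive in the same norm. Hence $\alpha=1/(2+\Gamma)$ makes (3) a global contraction with factor $\Gamma/(2+\Gamma)$.

Conversely, $1-2\alpha(1+\Gamma)$ is an eigenvalue, so an unsaturated equilibrium is asymptotically stable only if $\alpha(1+\Gamma)<1$. Under this requirement, Theorem 1 gives an excess cost of at least $c(\alpha^{3/2}\sqrt N+\ln N)$. At a fixed step size, replacing C3 by the exact stability condition therefore leaves the order $\sqrt N$ unchanged.

## V. Extension to General Radial Feeders

On a general tree, we take $\omega$ to be the nominal net load and $\psi$ to be the nominal voltage headroom. Each gain is then the ratio of two local nominal quantities.

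**Theorem 4.** *Consider a radial feeder with $\ell$ leaves and arbitrary positive resistances. Let the loads be uncorrelated, with variances at most $\sigma^2$ and $|d_i-\mathbb Ed_i|\le b$. Put $\bar x=x^*(\mathbb Ed)$, and suppose that for all $i$*
$$0<\underline\omega\le\mathbb Ed_i-\bar x_i\le\varrho\,\underline\omega,\qquad 2\sigma^2<\beta\underline\omega^2.$$
*Suppose also that $\mathcal Y_i$ contains the range of $d_i$, and that its interior contains all points within $\varrho b\ln(eN)$ of $\bar x_i$. Then the linear policies (6) give*
$$\operatorname{Gap}(\infty)\le2\varrho^2\sigma^2\,\ell\ln(eN/\ell).$$

*Proof:* See Appendix F.

The dependence on $N$ and $\ell$ is tight as $N/\ell\to\infty$. To see this, attach to the substation $\ell$ independent copies of the feeder of Assumption 1, each with $N/\ell$ nodes. For small $\sigma$ and wide capacities, the hypotheses hold with $\varrho=1/(1-\theta)$. The copies do not interact, so Theorem 1 gives a gap of at least $(\frac4{27}-o(1))\sigma^2\ell\ln(N/\ell)$.

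## VI. Conclusion

For a linearized uniform feeder with i.i.d. loads, we determined the order of the least excess cost of well-posed local feedback at every loop gain. The available improvement in order comes from large, suitably distributed voltage gains. At unrestricted gain, nonlinear policies can asymptotically save at most a further one sixth of the excess cost of our linear policy. The exact constant between $4/27$ and $8/45$ remains open.

Like the training problem of [1], our cost bounds concern equilibria. They do not cover transients, correlated load trends, nonlinear power flow, or controllers with additional memory.

## Appendix A: Proof of Lemma 1

Put $W=Ry$ and $W'=Ry'$. Take the load $d'$ and freeze device $j$ at $x_j'$. The equilibrium voltage drops $z$ of this system are the solutions of $Qz=F(z)$, where
$$F_j\equiv y_j',\qquad F_i(z)=d_i-[g_i(v_0-z_i,d_i)]_{\mathcal Y_i}\quad(i\ne j).$$
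By well-posedness, $W'$ is the only solution. Also $QW\le F(W)$, since $y_j\le y_j'$.

The map $z\mapsto RF(\max(z,W))$ is continuous and bounded, so it has a fixed point $z$ by Brouwer's theorem. Each $F_i$ depends only on the $i$th coordinate. Hence $z_i<W_i$ implies $(Qz)_i=F_i(W)\ge(QW)_i$. With $\eta=[W-z]_+$, we obtain
$$0\ge\eta^\top Q(W-z)=\eta^\top Q\eta-\eta^\top Q[z-W]_+\ge\eta^\top Q\eta.$$
The last step holds because $\eta$ and $[z-W]_+$ have disjoint supports and $Q$ has nonpositive off-diagonal entries. Thus $\eta=0$, so $z\ge W$ and $Qz=F(z)$. It follows that $W'=z\ge W$. ∎

## Appendix B: Proof of Theorem 1

We use Hoeffding's inequality [17]: independent centered variables with $|X_j|\le B$ satisfy
$$\Pr\Big(\Big|\sum_j\gamma_jX_j\Big|>\tau\Big)\le2\exp\Big(-\frac{\tau^2}{2B^2\|\gamma\|^2}\Big).$$

*Step 1: The benchmark.* Put $\tau=\nu^\top\xi/\|\nu\|^2$ and $e^*=\tau\nu$. Outside an event of probability at most $2e^{-cN}$, we have $|\tau|<\min(\theta,1-b-\theta)$.

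The constraint $v_N\ge\underline v$ reads $\nu^\top x\ge(\theta+\tau)\|\nu\|^2$. Its least-norm solution is then $(\theta+\tau)\nu$. This dispatch respects the capacities and leaves all net loads positive, so the voltages decrease from $v_0$ to $\underline v$. It therefore equals $x^*$.

For every load, $x=d$ is feasible, so $\|x^*\|^2\le4N$. Since $\mathbb Ee^*=0$ and $\mathbb E\|e^*\|^2=\sigma^2$, we conclude that
$$\mathbb E\|x^*-\bar x-e^*\|^2=o(1),\qquad \mathbb E\|x^*\|^2=\|\bar x\|^2+\sigma^2+o(1). \tag{8}$$

*Step 2: The cost of fluctuations.* For a well-posed policy, define
$$e=x-\bar x,\qquad w=R(\xi-e),\qquad V=\mathbb E\|e\|^2,\qquad D=\mathbb E|w_N|.$$
Then $w_N=\underline v-v_N$ and $\mathbb Ew_N=-N\nu^\top\mathbb Ee$. Hence
$$\mathbb E\|x\|^2=\|\bar x\|^2+V-2\theta\,\mathbb Ew_N/N.$$
Constraint (5) for $Z=w_N$ gives $\lambda\ge0$, $(1-\beta)\lambda\le-\mathbb EZ$, and $\mathbb E[Z]_+\le\beta\lambda$. Thus $D=2\mathbb E[Z]_+-\mathbb EZ\le-\frac{1+\beta}{1-\beta}\mathbb EZ$. By (8), the excess cost is at least $J-\sigma^2-o(1)$, where
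$$J=V+2\theta\,\frac{1-\beta}{1+\beta}\,\frac DN.$$
It suffices to prove the stated bounds for $J$.

*Step 3: A correlation inequality.* This step does not use (5). Let $\xi_j'$ be an independent copy of $\xi_j$, and let $\Delta$ denote the change in a quantity when $\xi_j$ is replaced by $\xi_j'$. For fixed $a\in(0,1/3)$, set
$$\zeta_j=\mathbb E\big[(\xi_j-\xi_j')\mathbb 1\{|\xi_j-\xi_j'|\ge a\}\,\big|\,\xi_j\big].$$
These variables are i.i.d. and centered, with $|\zeta_j|\le2$ and $|\zeta_j-\xi_j|\le a$. Therefore $\kappa_1=\mathbb E[\xi_j\zeta_j]$ and $\kappa_2=\mathbb E\zeta_j^2$ tend to $\sigma^2$ as $a\to0$. We take $a$ small enough that $\kappa_1>0$, and let constants depend on $a$.

Exchanging $\xi_j$ and $\xi_j'$ shows that every bounded Borel function $F(d)$ satisfies
$$\mathbb E[F\zeta_j]=\mathbb E\big[\Delta F\,\Delta\xi_j\,\mathbb 1\{\Delta\xi_j\ge a\}\big]. \tag{9}$$
Split $\{\Delta\xi_j\ge a\}$ into the event $\mathcal B_j$ on which $\Delta x_j>\Delta\xi_j/2$, and the remaining event $\mathcal A_j$. On $\mathcal A_j$ we have $\Delta y_j\ge a/2$, so Lemma 1 gives $\Delta w\ge0$. On $\mathcal B_j$ we have $\Delta\xi_j\le4(\Delta x_j)^2/a$. Since $\mathbb E(\Delta x_j)^2\le4\mathbb Ee_j^2$,
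$$a\sum_j\Pr(\mathcal B_j)\le\sum_j\mathbb E[\Delta\xi_j\mathbb 1_{\mathcal B_j}]\le16V/a. \tag{10}$$

**Lemma 3.** *Let $\gamma\in[0,1]^N$ and $S=\sum_j\gamma_j\zeta_j$. Let $m$ be a node, let $1\le M\le N^2$, and let $U$ be a random variable with $\mathbb EU^2\le N^4$. Then*
$$\mathbb E[US]\ge-C(MV+1)-C\|\gamma\|\sqrt{\ln N}\,\Big(\mathbb E|w_m-U|+\frac{\mathbb EU^2}M\Big).$$

*Proof:* Let $\chi$ be the projection onto $[-M,M]$. Then $\Delta\chi(w_m)\ge0$ on $\mathcal A_j$, and $\Delta\chi(w_m)\ge-2M$ always. By (9) and (10), $\mathbb E[\chi(w_m)S]\ge-32MV/a$.

The variable $Y=|U-\chi(w_m)|$ satisfies $\mathbb EY\le\mathbb E|w_m-U|+\mathbb EU^2/M$ and $\mathbb EY^2\le4N^4$. Also, $|S|\le2N$ always, and $|S|\le\|\gamma\|\sqrt{48\ln N}$ except with probability at most $2N^{-6}$. Applying Cauchy–Schwarz on the exceptional event gives
$$\mathbb E[Y|S|]\le\|\gamma\|\sqrt{48\ln N}\;\mathbb EY+4\sqrt2,$$
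which proves the lemma. ∎

*Step 4: The logarithmic term.* We may assume $J\le\sigma^2\ln N$, so that $V=O(\ln N)$ and $D=O(N\ln N)$. Set $t_0=\lceil N^{2/3+a}\rceil$ and $t_k=\lceil(1+a)t_{k-1}\rceil$, and consider all $k\ge1$ with $3t_k<N$. Let $S_k$ be the sum of $\zeta_j$ over the block of nodes with $t_{k-1}\le N-j<t_k$.

Fix such a $k$. Write $t=t_k$, $n=t_k-t_{k-1}$, $m=N-3t$, and $h_i=[i-m]_+$. Then
$$U:=w_m-w_N=h^\top(e-\xi),\qquad \|h\|^2=(9+o(1))t^3,\qquad \mathbb EU^2=O(t^3\ln N).$$
Lemma 3 with $M=t^{7/4}$ gives
$$\mathbb E[US_k]\ge-C\big(t^{7/4}+N\sqrt t\big)(\ln N)^{3/2}=-o(t^2),$$
uniformly in $k$, because $t\ge N^{2/3+a}$. On the block we have $h_j>2t$, and $n\ge at/(1+a)$. Therefore
$$h^\top\mathbb E[eS_k]=\mathbb E[h^\top\xi\,S_k]+\mathbb E[US_k]\ge(2-o(1))\kappa_1tn.$$
By Cauchy–Schwarz,
$$\frac{\|\mathbb E[eS_k]\|^2}{\mathbb ES_k^2}\ge\Big(\frac49-o(1)\Big)\frac{\kappa_1^2}{\kappa_2}\,\frac nt\ge\Big(\frac49-o(1)\Big)\frac{\kappa_1^2}{\kappa_2}\,\frac a{1+a}.$$

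The $S_k$ are orthogonal, and there are $(\frac13-a+o(1))\ln N/\ln(1+a)$ of them. Bessel's inequality, applied to each $e_i$ and summed over $i$, yields
$$V\ge\Big(\frac49\cdot\frac{\kappa_1^2}{\kappa_2}\cdot\frac{1/3-a}{1+a}-o(1)\Big)\ln N.$$
Letting $N\to\infty$ and then $a\to0$ proves $J\ge(\frac4{27}-o(1))\sigma^2\ln N$.

*Step 5: The gain term.* Fix $a$ with $p=\Pr(\Delta\xi_j\ge a)>0$. Let $\Gamma<\infty$, and set
$$n=\Big\lfloor\frac N{12(1+\Gamma)}\Big\rfloor,\qquad m=N-2n\ge N/2.$$
We may assume that $n$ exceeds a large constant. Otherwise $\sqrt N(1+\Gamma)^{-3/2}=O(1/N)$, and Step 4 suffices.

The loop gain equals $\max_{z\ne0}\sum_kL_kz_k^2/(z^\top Qz)$. Taking $z_k=\min(k,m)$ gives $\Gamma\ge m\sum_{k>m}L_k$. Hence
$$2n\sum_{k>m}L_k\le\tfrac13. \tag{11}$$

Let $j>N-n$, and work on $\mathcal A_j$, where $\Delta w\ge0$. For $i>m$,
$$\Delta w_i=\Delta w_m+\sum_{k>m}\big(\min(i,k)-m\big)\Delta y_k,$$
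and $|\Delta y_k|\le L_k\Delta w_k$ for $k\ne j$. Put $A=\Delta w_m+(j-m)\Delta y_j\ge na/2$ and $H=\max_{i>m}\Delta w_i$. By (11), $H\le A+H/3$, so
$$\Delta w_N\ge A-H/3\ge A/2\ge na/4.$$

Take any $M>4D/p$, and let $\chi$ be the projection onto $[-M,M]$. By Markov's inequality, the original and resampled values of $w_N$ both lie in $[-M,M]$ except with probability at most $p/2$. Thus (9) gives
$$\mathbb E[\chi(w_N)\zeta_j]\ge\frac{na^2}4\Big(\frac p2-\Pr(\mathcal B_j)\Big)-2M\,\mathbb E[\Delta\xi_j\mathbb 1_{\mathcal B_j}].$$
Sum over the $n$ nodes $j>N-n$. Using (10) and $\mathbb E|\sum_j\zeta_j|\le2\sqrt n$, we obtain
$$2M\sqrt n\ge pa^2n^2/8-4nV-32MV/a.$$
If $V\le\sqrt n$, this forces $M\ge cn^{3/2}$ for every $M>4D/p$, and hence $D\ge cn^{3/2}$. Otherwise $V>\sqrt n\ge n^{3/2}/N$. In both cases,
$$J\ge cn^{3/2}/N\ge c\sqrt N(1+\Gamma)^{-3/2}.$$
Averaging this bound with that of Step 4 completes the proof. ∎

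## Appendix C: Proof of Theorem 2

The claim about $\bar x$ follows from (8). For the lower bound, we may assume $\mathbb E\|x-x^*\|^2\le\sigma^2$. Then $V=O(1)$, and $w_1=\mathbf 1^\top(\xi-e)$ satisfies $\mathbb Ew_1^2=O(N)$.

Since $\mathbf 1^\top\nu/\|\nu\|^2=3N/(2N+1)$, we have
$$\mathbf 1^\top(e^*-e)=w_1+\sum_j\Big(\frac{3j}{2N+1}-1\Big)\xi_j.$$
Take $\gamma_j=[3j/(2N+1)-1]_+$ and $S=\sum_j\gamma_j\zeta_j$. Then
$$\frac{\|\gamma\|^2}N\to\int_{2/3}^1\Big(\frac{3u}2-1\Big)^2du=\frac1{36}.$$
Lemma 3 with $m=1$, $U=w_1$, and $M=N^{3/4}$ gives $\mathbb E[w_1S]\ge-o(N)$. Therefore
$$\kappa_1\|\gamma\|^2-o(N)\le\mathbb E\big[S\,\mathbf 1^\top(e^*-e)\big]\le\|\gamma\|\big(\kappa_2N\,\mathbb E\|e-e^*\|^2\big)^{1/2}.$$
Hence $\mathbb E\|e-e^*\|^2\ge\kappa_1^2/(36\kappa_2)-o(1)$. Apply (8) and let $a\to0$. ∎

## Appendix D: Proof of Lemma 2

Write $z_k=\psi_kf_k$ with $f_0=0$. On each line,
$$(z_k-z_{k^-})^2=\psi_k\psi_{k^-}(f_k-f_{k^-})^2+(\psi_k-\psi_{k^-})\big(\psi_kf_k^2-\psi_{k^-}f_{k^-}^2\big).$$
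Divide by $r_k$ and sum over $k$. Since $\psi_k-\psi_{k^-}=-r_k\Omega_k$, the last terms telescope to $-\sum_j\omega_j\psi_jf_j^2=-z^\top Kz$.

Thus $\operatorname{diag}(\psi)(Q+K)\operatorname{diag}(\psi)$ is the reduced Laplacian of the same tree with resistances $r_k/(\psi_k\psi_{k^-})$. Inverting it as in (1) gives the formula for $G$. Finally, for $l\ne0$,
$$\tilde R_l=\sum_{k\in\mathbb P_l}\frac1{\Omega_k}\Big(\frac1{\psi_k}-\frac1{\psi_{k^-}}\Big)\le\frac1{\Omega_l\psi_l}.$$
Since $\psi_j\le\psi_{i\wedge j}$, the stated bound follows. ∎

## Appendix E: Proof of Theorem 3

*Step 1: The linear response.* Apply Lemma 2 with $\omega=\mathbf 1$ and $\psi_{N-s}=n^2+s(s+1)/2$ for $0\le s\le N$. The loop gain is at most
$$\operatorname{tr}(RK)\le N\Big(\frac1n+\sum_{s\ge n}\frac2{s(s+1)}\Big)=\frac{3N}n.$$
The matrix $T=KG$ has entries $T_{ij}=\psi_j\tilde R_{\min(i,j)}$. We have $s^2/2\le\psi_{N-s}\le(s+2n)^2/2$. For $s\ge1$,
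$$\tilde R_{N-s}\le\sum_{u\ge s}\frac4{u^2(u+1)^2}\le\frac43\sum_{u\ge s}\Big(\frac1{u^3}-\frac1{(u+1)^3}\Big)=\frac4{3s^3}.$$
Using $\psi\ge n^2$ on the last $n$ lines also gives $\tilde R_i\le3/n^3$ for every $i$.

Let $T_i$ be the $i$th row of $T$, and put $s=N-i$. If $s\ge n$, then
$$\|T_i\|^2\le\frac{16}{9s^6}\sum_{u=0}^s\frac{(u+2n)^4}4+\frac49\sum_{u>s}\frac{(u+2n)^4}{u^6}\le\Big(\frac4{45}+\frac49\Big)\frac{(1+3n/s)^5}s.$$
If $s<n$, then $T_{ij}\le6/\max(n,N-j)$, so $\|T_i\|^2\le C/n$. Since $\frac4{45}+\frac49=\frac8{15}$, summation gives
$$\sum_i\|T_i\|^2\le\tfrac8{15}\ln(N/n)+C. \tag{12}$$
For $i\le N/2$, we also have $T_{ij}\le\psi_0\,i/\psi_i^2\le Ci/N^2$. Together with $(G\xi)_N=n^2(T\xi)_N$, these estimates give
$$\|T_i\|^2\le\frac Cn\Big(\frac iN\Big)^2\ \text{ for all }i,\qquad \mathbb E|(G\xi)_N|\le Cn^{3/2}. \tag{13}$$

*Step 2: Saturation.* Put $\mu=C_1n^{3/2}$ and $\delta=\mu/(N\|\nu\|^2)=O(N^{-1/2})$. Then
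$$v_N^\circ=\underline v+\mu,\qquad \|x^\circ\|^2=\|\bar x\|^2+(2\theta+\delta)\mu/N. \tag{14}$$
Let $\varepsilon=\min\{\theta,(1-b-\theta)/2\}$, and let $\mathcal E$ be the event that $|(T\xi)_i|\le\varepsilon i/N$ for all $i$. By (13) and Hoeffding's inequality, $\Pr(\mathcal E^c)\le2Ne^{-cn}$.

For large $N$, the vector $x^\circ+T\xi$ lies in $[0,1-b]^N$ on $\mathcal E$. There, (7) is the equilibrium, all net loads are nonnegative, and $v_0\ge v_i\ge v_N$.

For every load, $x-x^\circ=K'(v^\circ-v)$ for some diagonal $K'$ with $0\le K'\le K\le I$, because $x_i^\circ\in\mathcal Y_i$. Hence
$$\|x-x^\circ\|\le\|v^\circ-v\|=\|(Q+K')^{-1}\xi\|\le\|R\|\,\|\xi\|\le N^{5/2}.$$
Thus $\mathcal E^c$ contributes $o(1)$ to each expectation below.

*Step 3: Constraints and cost.* For the lower limits, take $\lambda=\mu$. By (13) and (14),
$$\mathbb E[\mu+\underline v-v_i]_+\le\mathbb E|(G\xi)_N|+o(1)\le\beta\mu$$
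once $C_1$ is large enough. For the upper limits, take $\lambda=\overline v-v_0\ge(1-\theta)N^2/2$ and note that $\mathbb E[v_i-v_0]_+=o(1)$. This proves (5).

The cost is $\|x^\circ\|^2+\sigma^2\sum_i\|T_i\|^2+o(1)$. Combining (8), (12), (14), and $n^{3/2}\ge N$ gives the stated excess cost.

For $\Gamma\ge3$, including $\Gamma=\infty$, choose $n=\lceil\max(3N/\Gamma,N^{2/3})\rceil$. For $\Gamma<3$, take $K=0$ and $n=N$. Then $T=0$ and $G=R$, so (12) and (13) still hold, and Steps 2 and 3 give an excess cost of $O(\sqrt N)$. ∎

## Appendix F: Proof of Theorem 4

For small $\eta>0$, set
$$\omega=(1-\eta)(\mathbb Ed-\bar x),\qquad x^\circ=\mathbb Ed-\omega,\qquad \psi_0=v_0-\underline v.$$
Then $\psi=\psi_0\mathbf 1-R\omega=v^\circ-\underline v\mathbf 1$, and feasibility of $\bar x$ gives $\psi_i\ge\eta\psi_0>0$. Use (6) with $k_i=\omega_i/\psi_i$.

Let $n_l$ be the number of nodes in the subtree rooted at $l$. Fix $i$, and list the nodes $j$ with $i\wedge j\ne0$ in increasing order of $n_{i\wedge j}$. The $k$th node has $n_{i\wedge j}\ge\max(k,n_i)$. Summing over these nodes,
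$$\sum_j\frac1{n_{i\wedge j}}\le\ln(eN),\qquad \sum_j\frac1{n_{i\wedge j}^2}\le\frac2{n_i}.$$
Lemma 2 gives $G_{ij}\le\psi_i/\big((1-\eta)\underline\omega\,n_{i\wedge j}\big)$. The first sum therefore yields $|(KG\xi)_i|\le\varrho b\ln(eN)$, so (7) holds for every load when $\eta$ is small. The second sum yields
$$\operatorname{Var}v_i\le\frac{2\sigma^2\psi_i^2}{(1-\eta)^2\underline\omega^2n_i}\le\beta\psi_i^2,\qquad \operatorname{Var}x_i\le\frac{2\varrho^2\sigma^2}{n_i},$$
again for small $\eta$.

Both choices of $Z$ in (5) have mean at most $-\psi_i$, since $\overline v-v_i^\circ\ge\overline v-v_0\ge\psi_0\ge\psi_i$. Take $\lambda=\psi_i/2$ and use $[z-\lambda]_+\le z^2/(4\lambda)$. Then
$$\mathbb E[\lambda+Z]_+\le\mathbb E[Z-\mathbb EZ-\lambda]_+\le\frac{\operatorname{Var}v_i}{4\lambda}\le\beta\lambda,$$
so (5) holds.

Partition the non-root nodes into $\ell$ downward paths, each ending at a leaf. A path with $s$ nodes contributes at most $\ln(es)$ to $\sum_i1/n_i$. By concavity, $\sum_i1/n_i\le\ell\ln(eN/\ell)$. Therefore
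$$\mathbb E\|x\|^2\le\|x^\circ\|^2+2\varrho^2\sigma^2\ell\ln(eN/\ell).$$
Finally, $\mathbb Ex^*$ is feasible at the mean load, so $\mathbb E\|x^*\|^2\ge\|\bar x\|^2$. Since $x^\circ\to\bar x$ as $\eta\to0$, the theorem follows. ∎
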